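# Non-Asymptotic Confidence Regions for Selected Parameters of ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Sign-Perturbed Sums* (SPS) method covers the *whole* parameter vector $\theta^*$ of an ARX system with an exact probability, provided that the orders are known and the noise is independent, symmetric and independent of the input. Under the same assumptions, we construct randomized regions for *any linear function* $L\theta^*$, such as one coefficient. Their coverage is *exactly* the prescribed value if $L\theta^*$ determines the autoregressive coefficients, and within a prescribed $\varepsilon$ of it in general. For stable systems with i.i.d. noise, a stationary mixing exciting input and finite fourth moments, the regions asymptotically coincide with the marginal least-squares ellipsoid whenever $\log(1/\varepsilon)=o(n)$, where $n$ is the sample size. In the exact case this holds within any compact set of stable models. The order of the exponent is optimal. If both model orders are at least two, then for almost every input no region for a single coefficient can be consistent and have coverage error $o(4^{-n})$ over all systems.

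**Keywords:** system identification, confidence regions, finite sample results, nuisance parameters, least squares

## 1. INTRODUCTION

The uncertainty of an identified model is often reported for one coefficient, or a few, at a time. Classical theory (Ljung [1999]) supplies such *marginal* confidence regions, but justifies them only *asymptotically*.

The SPS method of Csáji et al. [2012] builds regions with an *exact* probability from a finite sample, assuming only independent and symmetric noise in open loop. It was developed for linear regression by Csáji et al. [2015]. For ARX systems, Carè et al. [2024] weakened the noise assumption to joint sign symmetry. Over a compact set of stable models, and under moment and excitation conditions, they also proved consistency and asymptotic inclusion in a slightly enlarged least-squares (LS) ellipsoid. Szentpéteri et al. [2026] treat separable nonlinear models.

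These guarantees are *joint*, and exactness is lost when the region is projected onto the parameters of interest. Maximizing over the remaining *nuisance* parameters (Berger and Boos [1994], Dufour [2006]) bounds the finite sample coverage only from below. Exact distribution-free tests that eliminate nuisance parameters are known for fixed regressors (Lei and Bickel [2021], Halkiewicz [2026]) and for a random walk with unknown drift (Luger [2003]). Dufour and Kiviet [1998] give finite sample procedures for first-order Gaussian models. We are not aware of a two-sided finite sample guarantee for an arbitrary ARX coefficient under the SPS assumptions, with a region of the classical size.

In this paper, we extend the coverage theorem of Csáji et al. [2012] from $\theta^*$ to $L\theta^*$. The coverage is exact if $L\theta^*$ determines the autoregressive part, and is accurate to a user-chosen $\varepsilon$ otherwise (Theorem 1). Under stability and stationarity conditions, $\varepsilon=e^{-o(n)}$ costs nothing in asymptotic size (Theorem 2). Conversely, if an autoregressive coefficient and enough input coefficients are nuisance parameters, then for generic inputs consistency forces an error of at least $e^{-O(n)}$ (Theorem 3).

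Several ingredients are borrowed. Sign tests on group-wise estimates are studied by Canay et al. [2017], and Luger [2003] aligns distant parts of one time series. Sequences of cross-sectional regressions are used by Fama and MacBeth [1973] and Zhang et al. [2020]. Our calibration step is a form of Lindeberg's replacement argument. Its use for building martingales appears in Shafer and Vovk [2001] and, for efficient intervals for a bounded mean, in Martinez-Taboada and Ramdas [2026].

Section 2 explains the ideas on small models. Section 3 gives the construction and the theorems, which are proved in the Appendix.

## 2. IDEAS AND INTRODUCTORY EXAMPLES

We write $Y_t=\varphi_t^\top\theta^*+N_t$ with $\theta^*\in\mathbb R^d$. The target is $\psi^*\triangleq L\theta^*$, where $L$ is an $r\times d$ matrix with, without loss of generality, orthonormal rows. The desired probability is $p\in(0,1)$. Euclidean and spectral norms are denoted by $|\cdot|$ and $\|\cdot\|$.

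### 2.1 Second-order FIR Systems

Let $Y_t=b_1^*U_{t-1}+b_2^*U_{t-2}+N_t$, and suppose that only $b_1^*$ is of interest.

*Asymptotic Confidence Regions.* Let $\hat\theta_n$ be the LS estimate from the first $n$ data points, $\hat\sigma_n^2$ its mean squared residual, and $\Phi_n\triangleq\frac1n\sum_{t\le n}\varphi_t\varphi_t^\top$. Define
$$W_n\triangleq(\hat\sigma_n^2L\Phi_n^{-1}L^\top)^{-1/2},\qquad \mathcal E_n(x)\triangleq\{\psi: n|W_n(\psi-L\hat\theta_n)|^2\le x\}.\tag{1}$$
The classical marginal region is $\mathcal E_n(\mu)$, where $\mu$ is the $p$-quantile of $\chi^2(r)$. Projecting the joint ellipsoid replaces $\chi^2(r)$ by $\chi^2(d)$. For $r=1$ and $p=0.95$, this lengthens the interval by a factor of $1.25$ when $d=2$, and $2.18$ when $d=10$.

*Non-Asymptotic Confidence Regions.* Split the data into groups and estimate $b_1^*$ by LS in each. Given the inputs, the errors are independent, symmetric and free of $b_2^*$. Applying SPS to these estimates gives an exact interval.

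### 2.2 First-order ARX Systems: the Pole

Now let $Y_t=-a_1^*Y_{t-1}+b_1^*U_{t-1}+N_t$, with $a_1^*$ of interest. Cut the record into $K$ consecutive pieces and arrange them as the *rows* of a table. For a candidate $a_1$, subtract from each row the free response of its initial condition. At $a_1=a_1^*$ the rows become independent experiments. The LS error computed from one *column* is then symmetric given the earlier columns.

SPS would now perturb all signs and regenerate the outputs, but this requires $b_1^*$. We instead perturb *one sign at a time*. If $S_{j-1}$ is the sum of the earlier errors and $\Delta_j$ is the new one, then
$$u_j(S_{j-1}+\Delta_j)-u_j(S_{j-1}-\Delta_j)$$
has mean zero for any bounded $u_j$ that does not depend on the sign of $\Delta_j$. For suitable $u_j$, these differences add up to an acceptance probability with mean exactly $p$ that is close to the indicator of $\mathcal E_n(\mu)$.

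### 2.3 First-order ARX Systems: the Input Coefficient

If $b_1^*$ is of interest, the free response is unknown. We discard the first $G$ samples of each row, which reduces the dependence between rows by a factor $|a_1^*|^G$. Since $K$ may grow arbitrarily slowly, any $G=o(n)$ is affordable.

Two difficulties remain, as we assume neither stability nor moments for the coverage guarantee. A preliminary test certifies that the impulse response decays, and smooth weights remove the columns that contain extremely large noise terms.

## 3. GENERAL ARX SYSTEMS

Let $d=n_a+n_b$, $\theta=[a_1,\dots,a_{n_a},b_1,\dots,b_{n_b}]^\top$ and
$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad \varphi_t\triangleq[-Y_{t-1},\dots,-Y_{t-n_a},U_{t-1},\dots,U_{t-n_b}]^\top.\tag{2}$$
We observe $(\varphi_t,Y_t)_{t=1}^n$. Let $h_k(\theta)$ be the impulse response of $1/(1+a_1z^{-1}+\dots+a_{n_a}z^{-n_a})$, with $h_k=0$ for $k<0$. We keep the assumptions of Csáji et al. [2012].

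*Assumption 1.* Both $n_a$ and $n_b$ are given.

*Assumption 2.* The noise terms $(N_t)_{t\ge1}$ are independent, and each is symmetric about zero.

*Assumption 3.* The inputs and the initial outputs are independent of $(N_t)_{t\ge1}$.

**Construction of the Confidence Regions:**

Fix $\varepsilon\in(0,1)$ and positive integers $K,G,J$ such that $T\triangleq G+J$ satisfies $(K+2)T\le n$. Put
$$M\triangleq 20n/\varepsilon,\qquad\delta\triangleq J^{-1/5},\qquad\kappa\triangleq\sqrt\delta,\qquad\gamma\triangleq 2r\delta/\min(p,1-p).$$
Let $\chi(x)\triangleq\min\{1,\max\{0,2-x\}\}$, and let $\operatorname{cl}$ be the projection onto the ball of radius $\delta$ about $0\in\mathbb R^r$.

**(1)** From the first $T$ data points, compute $\hat\theta_T$, $\Phi_T$ and $W_T$. Check that they exist and that $\|\Phi_T\|,\|\Phi_T^{-1}\|,\|W_T\|\le M$.

**(2)** Let $\rho$ be the distance from $\hat\theta_T$ to the complement of
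$$\mathcal D\triangleq\Big\{\theta:|\theta|\le M,\ \sum_{k>G-n_a}|h_k(\theta)|\le M^{-23}\Big\}.$$
Check that $\rho>0$ and
$$\min_{|u|=1}\sum_{t=T+1}^{2T}\tanh(u^\top\varphi_t)\tanh\big(\rho u^\top\varphi_t-Y_t+\varphi_t^\top\hat\theta_T\big)\ge\sqrt{2T\log(1/\varepsilon)}.\tag{3}$$
If a check in step (1) or (2) fails, set $\pi(\psi)\equiv p$ and go to step (5).

**(3)** Row $i\in\{1,\dots,K\}$ consists of the times $(i+1)T<t\le(i+2)T$. Column $j\in\{1,\dots,J\}$ consists of the times $(i+1)T+G+j$, $i=1,\dots,K$. Stack $\varphi_t^\top/\sqrt K$ and $Y_t/\sqrt K$ over column $j$ into $X_j$ and $y_j$. With $X^+$ denoting the pseudoinverse, define
$$\omega(X)\triangleq\chi\big(4\|\Phi_T^{-1/2}X^\top X\Phi_T^{-1/2}-I\|\big),$$
$$F_\psi(X,y)\triangleq\omega(X)\operatorname{cl}\big(\sqrt{K/J}\,W_T(LX^+y-\psi)\big),$$
$$\xi_j(\psi)\triangleq\chi(|y_j|/M^7)\,F_\psi(X_j,y_j).\tag{4}$$

**(4)** For vectors $\xi_1,\dots,\xi_J$ of length at most $\delta$, put
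$$P_j\triangleq\sum_{k\le j}\xi_k\xi_k^\top,\qquad c_j\triangleq\chi\Big(1+\frac{\|P_j\|-1}{\kappa}\Big),\qquad\Delta_j\triangleq c_j\xi_j,$$
$$S_j\triangleq\sum_{k\le j}\Delta_k,\qquad C_j\triangleq(1+2\kappa)I-\sum_{k\le j}\Delta_k\Delta_k^\top.$$
For a standard normal $Z\in\mathbb R^r$, let $u_j(x)\triangleq\mathbb P_Z\big(|x+C_j^{1/2}Z|^2\le(1+2\kappa)\mu\big)$. Define
$$\Pi(\xi)\triangleq p+\frac1{1+\gamma}\sum_{j=1}^J\frac{u_j(S_{j-1}+\Delta_j)-u_j(S_{j-1}-\Delta_j)}2,\tag{5}$$
and set $\pi(\psi)\triangleq\Pi(\xi_1(\psi),\dots,\xi_J(\psi))$.

**(5)** Draw $V$ uniformly from $(0,1)$, independently of the data, and return
$$\Theta_n\triangleq\{\psi\in\mathbb R^r:\pi(\psi)\ge V\}.\tag{6}$$

*Exact variant.* Suppose that $\psi=L\theta$ determines the autoregressive coefficients, $a=a(\psi)$. For each row, let $Y_t^{\rm f}$ equal $Y_t$ before the row starts, and let it solve $Y_t^{\rm f}+a_1Y_{t-1}^{\rm f}+\dots+a_{n_a}Y_{t-n_a}^{\rm f}=0$ within the row. Form $\tilde X_j,\tilde y_j$ as in step (3), but from the *restarted* outputs $Y_t-Y_t^{\rm f}$. Omit step (2), and replace (4) by $\xi_j(\psi)\triangleq F_\psi(\tilde X_j,\tilde y_j)$.

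**Theorem 1.** *Under Assumptions 1–3, for every $\theta^*\in\mathbb R^d$ and every $L$,*
$$|\mathbb P(L\theta^*\in\Theta_n)-p|\le\varepsilon.$$
*If $L\theta$ determines the autoregressive coefficients, the exact variant satisfies $\mathbb P(L\theta^*\in\Theta_n)=p$.*

A coverage statement is only useful together with a statement on size. For the latter we need a further assumption.

*Assumption 4.* The system is asymptotically stable. The noise is i.i.d. with variance $\sigma^2>0$. The input is stationary and mixing in the ergodic-theoretic sense (for example, a stably filtered i.i.d. sequence). The noise, input and initial outputs have finite fourth moments. The stationary version $\bar\varphi_t$ of the regressor has $R\triangleq\mathbb E[\bar\varphi_t\bar\varphi_t^\top]\succ0$.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\varepsilon=\varepsilon_n$ satisfy $\log(1/\varepsilon_n)=o(n)$. Choose*
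$$K=\lfloor(n/\log M)^{1/3}\rfloor,\qquad T=\lfloor n/(K+2)\rfloor,\qquad G=\lceil T/K\rceil.$$
*Then, for every $\nu\in(0,\mu)$,*
$$\mathbb P\big(\mathcal E_n(\mu-\nu)\subseteq\Theta_n\subseteq\mathcal E_n(\mu+\nu)\big)\to1.$$
*For the exact variant, the same holds after intersecting the three sets with $\{\psi:a(\psi)\in\mathcal A\}$, where $\mathcal A$ is any compact set of stable coefficient vectors.*

The last theorem applies to *every* method, randomized or not.

**Theorem 3.** *Let $L$ select $r$ entries of $\theta$. Suppose that, for some $\ell\le n$, neither $a_\ell$ nor some $\ell$ input coefficients are selected. Let $x_t\in\mathbb R^\ell$ hold the inputs that multiply these input coefficients at time $t$. Fix the initial outputs and an input for which any $\ell$ of $x_1,\dots,x_n$ are linearly independent, as is the case for almost every input.*

*Let a region $\Theta$ satisfy $|\mathbb P(L\theta^*\in\Theta)-p|\le\varepsilon$, with $\varepsilon\ge0$, for all $\theta^*\in\mathbb R^d$ and all noises obeying Assumption 2. Let $\psi$ be arbitrary if $\ell=1$, and have zero autoregressive entries if $\ell>1$. Then, for every system whose noise has a density,*
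$$|\mathbb P(\psi\in\Theta)-p|\le3\cdot2^\ell(2\ell)^n\varepsilon.$$

*Remarks.* For $L=I$, Theorem 1 gives the coverage statement of Csáji et al. [2012], with a different region. Its proof only uses that the noise signs are i.i.d. and fair given the magnitudes, the inputs and the initial outputs. It therefore also covers the noise class of Carè et al. [2024].

If $n_a,n_b\ge2$, Theorem 3 applies to every single coefficient, with $\ell\le2$. A region with error $o(4^{-n})$ then contains zero with probability $p+o(1)$, however large the true coefficient is. Hence Theorem 2 cannot hold with $\log(1/\varepsilon_n)\ge Cn$ for a large constant $C$.

More generally, suppose that $r<n_b$ and that some autoregressive coefficient is not selected. Let $a_\ell$ be the first of these. At least $n_b-r+\ell-1\ge\ell$ input coefficients are unselected, so Theorem 3 applies. Thus, for $r<n_b$ and generic inputs, exact regions that are consistent on compact sets of stable models exist *if and only if* all autoregressive coefficients are selected.

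The construction has limitations. It contains $L\hat\theta_n$ only with probability tending to one, under the conditions of Theorem 2. If a check fails, which is to be expected in step (2) for unstable systems, the region is either $\mathbb R^r$ or empty. The constants are not optimized, and no claim is made about the size for small $n$.

## 4. CONCLUDING REMARKS

Under the assumptions of SPS, the coverage probability of a region for any linear function of the ARX parameters can be controlled from both sides. The control is exact when the function determines the poles, and holds to a prescribed tolerance otherwise. In the stable stationary setting of Theorem 2, any subexponentially small tolerance is compatible with the classical marginal size. For the selections in Theorem 3, a sufficiently fast exponential rate rules out consistency.

The best constant in the exponent remains open. So does the classification of the selections covered by neither the exact variant nor Theorem 3.

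## APPENDIX

We first establish two lemmas and then prove the theorems in order. Throughout, $e_j$ is the vector of the terms $N_t/\sqrt K$ in column $j$, so that $y_j=X_j\theta^*+e_j$.

### Calibration Lemma

**Lemma 1.** *The map $\Pi$ in (5) has the following properties.*

*(a) $0\le\Pi\le1$ and $|\Pi-u_J(S_J)|\le2\gamma$.*

*(b) If each $\xi_j$ is symmetric given $\xi_1,\dots,\xi_{j-1}$, then $\mathbb E\,\Pi(\xi)=p$.*

*(c) $|\Pi(\xi)-\Pi(\xi')|\le M^4\max_j|\xi_j-\xi_j'|$.*

**Proof.** The weights $c_j$ are nonincreasing and vanish once $\|P_j\|\ge1+\kappa$. Hence $\sum_j\Delta_j\Delta_j^\top\preceq(1+\kappa)I$ and $C_j\succeq\kappa I$.

(a) Put $f(x)=u_j(S_{j-1}+x\Delta_j)$. Differentiating the Gaussian density produces the fourth Hermite polynomial, whose $L^2$ norm is $\sqrt{24}$. Thus $|f^{(4)}|\le\sqrt{24}\,|\Delta_j|^4/\kappa^2$.

Let $\alpha$ be a random sign and $Z_1$ a standard normal scalar. Since $C_{j-1}=C_j+\Delta_j\Delta_j^\top$, we have $u_{j-1}(S_{j-1})=\mathbb Ef(Z_1)$. Therefore
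$$u_j(S_j)-u_{j-1}(S_{j-1})=\tfrac12[f(1)-f(-1)]+\mathbb Ef(\alpha)-\mathbb Ef(Z_1).$$
The first three moments of $\alpha$ and $Z_1$ agree, and their fourth moments are $1$ and $3$. Taylor's formula gives $|\mathbb Ef(\alpha)-\mathbb Ef(Z_1)|\le|\Delta_j|^4/\kappa^2$.

Let $D$ be the sum in (5). As $u_0(0)=p$, telescoping yields
$$|p+D-u_J(S_J)|\le\delta^2r(1+\kappa)/\kappa^2\le2r\delta=\gamma\min(p,1-p).$$
Thus $-p\le D/(1+\gamma)\le1-p$, and both claims follow.

(b) Reversing $\xi_j$ leaves $S_{j-1}$, $c_j$ and $C_j$ unchanged and reverses $\Delta_j$. Each summand in (5) therefore has mean zero.

(c) Let $\nu=\max_j|\xi_j-\xi_j'|$. Then $|c_j-c_j'|\le2J\nu/\kappa$ and $|\Delta_j-\Delta_j'|\le3J\nu/\kappa$. So the arguments of $u_j$ change by at most $3J^2\nu/\kappa$, and $C_j$ changes by at most $6J^2\nu/\kappa$ in Frobenius norm.

For Gaussian laws with means $x,x'$ and covariances $C,C'\succeq\kappa I$, the probabilities of any set differ by at most $|x-x'|/\sqrt\kappa+\|C-C'\|_F/\kappa$. Indeed, along the segment joining the parameters, the derivative of a probability is bounded by the root of the Fisher information. The total change is at most $9J^3\nu/\kappa^2\le M^4\nu$. □

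### Lipschitz Lemma

**Lemma 2.** *If the check in step (1) succeeds, then for every $\psi$ the map $F_\psi(X,y)$ is $M^{10}$-Lipschitz in each argument on $\{|y|\le2M^7\}$.*

**Proof.** The map is continuous and vanishes outside the open set $\{\omega>0\}$, so it suffices to bound local Lipschitz constants on this set. There $\frac12\Phi_T\preceq X^\top X\preceq\frac32\Phi_T$, and hence $\|X^+\|^2\le2M$.

The local constant of $\omega$ is at most $10\sqrt M$, and that of $X\mapsto X^+$ is at most $2\|X^+\|^2\le4M$. The map $\operatorname{cl}$ is $1$-Lipschitz and bounded by one. Hence the constant in $X$ is at most $10\sqrt M+8\sqrt nM^9\le M^{10}$. The constant in $y$ is at most $\sqrt nM\sqrt{2M}\le M^{10}$. □

### Proof of Theorem 1

By Lemma 1(a), the coverage equals $\mathbb E\,\pi(\psi^*)$. Condition on the inputs, the initial outputs and all $|N_t|$, so that only i.i.d. signs remain random. We will use that
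$$F_{\psi^*}(X,X\theta^*+e)=F_0(X,e),\quad\text{which is odd in }e.\tag{7}$$

*Exact variant.* Condition also on all signs outside the columns. If the check fails, then $\pi=p$. Otherwise, at $\psi^*$ the restarted outputs obey (2) in each row, with zero initial outputs. Hence $\tilde y_j=\tilde X_j\theta^*+e_j$, and $\tilde X_j$ is a function of $e_1,\dots,e_{j-1}$. By (7) and Lemma 1(b), $\mathbb E\,\pi(\psi^*)=p$.

*General construction, $\theta^*\notin\mathcal D$.* Condition on the first $T$ data points. If $\rho>0$, then $\theta^*=\hat\theta_T+su$ with $|u|=1$ and $s\ge\rho$. For this $u$, and with $x=u^\top\varphi_t$, the $t$th summand in (3) is
$$\tanh(x)\tanh((\rho-s)x-N_t)\le-\tanh(x)\tanh(N_t).$$
The right-hand sides are martingale differences bounded by one. By the Azuma–Hoeffding inequality, (3) holds with probability at most $\varepsilon$. Otherwise $\pi=p$, which proves the claim in this case.

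*General construction, $\theta^*\in\mathcal D$.* Call column $j$ *active* if $|e_j|<2M^7$. This depends only on the magnitudes. Condition on all signs outside the active columns. We may assume that both checks succeed, as otherwise $\pi=p$.

Define $X_j^\circ$ like $X_j$, except that the regressor from row $i$ is computed after setting to zero the noise terms in the active columns of the rows before $i$. Put
$$\xi_j^\circ\triangleq\chi(|e_j|/M^7)\,F_0(X_j^\circ,e_j).$$
The matrix $X_j^\circ$ depends only on the signs in the active columns before $j$, and $\xi_j^\circ=0$ for inactive columns. By (7) and Lemma 1(b), $\mathbb E\,\Pi(\xi^\circ)=p$.

It remains to compare $\xi_j^\circ$ with $\xi_j(\psi^*)=\chi(|y_j|/M^7)F_0(X_j,e_j)$. If $\omega(X_j)>0$, then $|y_j-e_j|\le\|X_j\||\theta^*|\le M^2$. So replacing $y_j$ by $e_j$ in the first factor changes the product by at most $M^{-5}$.

Each deleted noise term is at most $2\sqrt KM^7$ in magnitude, and it reaches the regressor only through coefficients $h_k$ with $k>G-n_a$. Since $\theta^*\in\mathcal D$,
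$$\|X_j-X_j^\circ\|\le\sqrt{n_a}\cdot2\sqrt KM^7M^{-23}\le M^{-15}.$$
Here $n_a\le T\le n$, because $\Phi_T$ is invertible. Lemma 2 now gives $|\xi_j(\psi^*)-\xi_j^\circ|\le2M^{-5}$ for all $j$. By Lemma 1(c), $|\pi(\psi^*)-\Pi(\xi^\circ)|\le2/M\le\varepsilon$. □

### Proof of Theorem 2

The design gives $K,J\to\infty$, $KJ/n\to1$ and $G/\log M\to\infty$. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. By stability, $\varphi_t-\bar\varphi_t\to0$ geometrically in $L^4$. The joint process $(U_t,N_t)$ is mixing, and so is $(\bar\varphi_t,N_t)$.

*Step 1: the checks succeed.* By the ergodic theorem, $\Phi_T\to R$, $\hat\theta_T\to\theta^*$ and $W_T\to W\triangleq(\sigma^2LR^{-1}L^\top)^{-1/2}$. Near $\theta^*$ the impulse responses decay uniformly geometrically. As $G/\log M\to\infty$, a fixed ball about $\theta^*$ eventually lies in $\mathcal D$. So $\rho\ge\rho_0$ w.h.p., for some constant $\rho_0>0$.

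The summands in (3) are nondecreasing in $\rho$. At $\rho_0$ they are Lipschitz in $(u,\hat\theta_T)$, with constants of order $|\varphi_t|$. Their average thus converges, uniformly in $u$, to
$$\mathbb E\big[\tanh(u^\top\bar\varphi_t)\tanh(\rho_0u^\top\bar\varphi_t-N_t)\big].$$
This limit is continuous in $u$. It is positive, because $R\succ0$ and $x\mapsto\mathbb E\tanh(x-N_t)$ is odd and strictly increasing. The right-hand side of (3) is $o(T)$, so both checks succeed w.h.p.

*Step 2: reduction to independent rows.* W.h.p. $\max_t|Y_t|\le n$, so the first factor in (4) equals one. Restarting with any $a\in\mathcal A\cup\{a^*\}$ then changes $X_j$ and $y_j$ by at most $C\lambda^Gn=o(M^{-14})$, for some constants $C$ and $\lambda<1$. By Lemmas 2 and 1(c), this changes $\pi$ by $o(1)$, uniformly in $\psi$.

For both variants we may therefore use $\tilde X_j,\tilde y_j$ restarted with the *true* $a^*$. Then
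$$\xi_j=g_j\operatorname{cl}(z_j-w/J),\qquad g_j\triangleq\omega(\tilde X_j),\qquad w\triangleq\sqrt{KJ}\,W_T(\psi-\psi^*),$$
where $z_j\triangleq\sqrt{K/J}\,W_TL\tilde X_j^+e_j$ if $g_j>0$, and $z_j\triangleq0$ otherwise. Put $\zeta_j\triangleq g_jz_j$.

*Step 3: martingale estimates.* Let $\mathcal F_j$ be generated by the inputs, the initial outputs and all noise terms except those in the columns after $j$. By modifying $\Phi_T$ and $W_T$ on an $\mathcal F_0$-event of vanishing probability, we may assume that they lie in small fixed neighborhoods of their limits.

Let $R_j=\tilde X_j^\top\tilde X_j$. It averages $K$ terms that are $T$ apart in time and converge in $L^2$, uniformly, to their stationary versions. Mixing gives $\max_j\mathbb E\|R_j-R\|^2\to0$, and hence $\max_j\mathbb P(g_j\ne1)\to0$.

Write $\zeta_j=J^{-1/2}A_jm_j$, where $A_j=g_jW_TLR_j^{-1}$ (zero if $g_j=0$) and $m_j=\sqrt K\tilde X_j^\top e_j$. The matrices $A_j$ are predictable and bounded, and tend to $A=WLR^{-1}$ uniformly in $j$. Given $\mathcal F_{j-1}$, the vector $m_j$ has mean zero, covariance $\sigma^2R_j$ and fourth moment $O((\operatorname{tr}R_j)^2)$. In particular, $\mathbb E|z_j|^4=O(J^{-2})$.

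Markov's inequality now gives, since $J\delta^4\to\infty$,
$$\max_j|z_j|\le\delta/4\ \text{ w.h.p.},\qquad\sum_j(1-g_j)=o_P(J).\tag{8}$$
The conditional mean of $J\zeta_j\zeta_j^\top$ is $\sigma^2A_jR_jA_j^\top$, which tends to $I$ in $L^1$ uniformly in $j$. The centered sum of the $\zeta_j\zeta_j^\top$ has variance $O(1/J)$. Doob's inequality thus gives
$$\max_k\Big\|\sum_{j\le k}\zeta_j\zeta_j^\top-\frac kJI\Big\|\to0,\qquad\mathbb E\max_k\Big|\sum_{k_0<j\le k}\zeta_j\Big|^2=O\Big(\frac{J-k_0}J\Big).\tag{9}$$

Replacing $A_j$ by $A$ in $\sum_j\zeta_j$ has mean square error at most $\sigma^2\max_j\mathbb E[\|A_j-A\|^2\operatorname{tr}R_j]\to0$. Moreover, $J^{-1/2}\sum_jm_j=n^{-1/2}\sum_{t\le n}\varphi_tN_t+o_P(1)$. Indeed, only $o(n)$ martingale differences are omitted, and restarting changes the regressors by $o(1)$ in $L^2$. Consequently,
$$\sum_j\zeta_j=\sqrt n\,WL(\hat\theta_n-\theta^*)+o_P(1).\tag{10}$$

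*Step 4: nearby candidates.* Fix $w_0$. All statements in this step are uniform over $|w|\le w_0$. By (8), w.h.p. $\xi_j=\zeta_j-g_jw/J$ for all $j$. By (9), $P_k=(k/J)I+o_P(1)$ uniformly in $k$.

For fixed $\tau\in(0,1)$ we therefore have, w.h.p., $c_j=1$ for all $j\le(1-\tau)J$. Hence $\|C_J\|\le\tau+o_P(1)$. As $c_j$ is monotone, summation by parts and (8)–(9) give
$$\Big|S_J-\Big(\sum_j\zeta_j-w\Big)\Big|\le O_P(\sqrt\tau)+w_0\tau+o_P(1).$$
Letting $\tau\to0$ and using (10), we obtain
$$C_J\to0,\qquad S_J=\sqrt n\,W_n(L\hat\theta_n-\psi)+o_P(1).$$
Thus, for such $w$, $u_J(S_J)$ tends to one on $\mathcal E_n(\mu-\nu)$ and to zero outside $\mathcal E_n(\mu+\nu)$.

*Step 5: distant candidates.* Let $|w|>w_0$, $v=w/J$ and $\Gamma=\sum_jc_jg_j$. Let $k$ be the last index with $\|P_k\|\le1$, so that $\Gamma\ge\sum_{j\le k}g_j$. The following bounds hold w.h.p., simultaneously for all such $w$.

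Suppose that $|v|\le\delta/2$. Then no projection occurs, and summation by parts gives $|S_J|\ge\Gamma|v|-\zeta^*$, where $\zeta^*=\max_i|\sum_{j\le i}\zeta_j|=O_P(1)$. If $k\ge J/8$, then (8) gives $\Gamma|v|\ge w_0/10$. Otherwise, (9) gives
$$1<\|P_{k+1}\|\le\tfrac12+2|v|^2(\Gamma+1),$$
whence $\Gamma|v|\ge1/(2\delta)-1\to\infty$.

Suppose that $|v|>\delta/2$. By (8), each $\operatorname{cl}(z_j-v)$ has length at least $\delta/4$ and makes an angle of at most $30^\circ$ with $-v$. So $|S_J|\ge\Gamma\delta/5$. Either $k=J$ and $\Gamma\ge J/2$, or $1<\|P_{k+1}\|\le\delta^2(\Gamma+1)$. In both cases $\Gamma\delta\to\infty$.

Hence $\inf_{|w|>w_0}|S_J|\ge w_0/10-\zeta^*$ w.h.p. Recall that $\|C_J\|\le3$. For large $w_0$, with limiting probability arbitrarily close to one, $\sup_{|w|>w_0}u_J(S_J)$ is arbitrarily small and $\mathcal E_n(\mu+\nu)\subseteq\{|w|\le w_0\}$.

Combining this with Step 4 and Lemma 1(a) shows that
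$$\inf_{\psi\in\mathcal E_n(\mu-\nu)}\pi(\psi)\to1,\qquad\sup_{\psi\notin\mathcal E_n(\mu+\nu)}\pi(\psi)\to0.$$
The theorem follows from (6). □

### Proof of Theorem 3

The condition on the input holds almost everywhere because each relevant determinant is a nonzero polynomial. Indeed, its latest input appears in exactly one entry, so induction on $\ell$ applies.

Let $f_0(y)$ be the probability that $\psi\in\Theta$ given the outputs $y\in\mathbb R^n$, minus $p$. It suffices to bound the essential supremum $\|f_0\|_\infty$.

Consider the parameters whose selected entries equal $\psi$, with $a_\ell=-\eta$, with the $\ell$ designated input coefficients equal to $\beta$, and with all other entries zero. Then
$$Y=m+H(\Lambda\beta+N),\qquad H=(h_{t-k})_{t,k},\tag{11}$$
where $\Lambda$ has rows $x_t^\top$, and $m,H$ depend on $\eta$ but not on $\beta$. Here $h_k=0$ unless $\ell$ divides $k$, and $h_{k\ell}$ is a monic polynomial of degree $k$ in $\eta$.

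Call the residue classes modulo $\ell$ *chains*. A set $\mathcal I\subseteq\{1,\dots,n\}$ is *admissible* if it meets each chain in an initial segment. The last elements of these segments are its *ends*. The outputs indexed by an admissible set obey (11) with the corresponding submatrices.

Let $\mathcal N_{\mathcal I}$ consist of the $f\in L^\infty(\mathbb R^{\mathcal I})$ with $|\mathbb Ef(Y_{\mathcal I})|\le\varepsilon$ for all $\eta$, all $\beta$ and all independent symmetric noises with densities. We have $f_0\in\mathcal N_{\{1,\dots,n\}}$. We will show that
$$\|f\|_\infty\le3\cdot2^\ell(2\ell)^{|\mathcal I|}\varepsilon\qquad\text{for all }f\in\mathcal N_{\mathcal I}.\tag{12}$$

*Step 1: mixed differences are small.* Let $\mathcal I\neq\emptyset$ and $f\in\mathcal N_{\mathcal I}$. For each end $t$, let $\mathsf T_t$ be any translation along the coordinate vector $\mathbf e_t$. We claim that
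$$\Big\|\prod_{t\text{ end}}(1-\mathsf T_t)f\Big\|_\infty\le2^{\ell+|\mathcal I|}\varepsilon.\tag{13}$$

Take each $N_t$ to be a random sign times a variable uniform on a shrinking interval. Lebesgue's differentiation theorem gives
$$\Big|\sum_sf\big(m+H(\Lambda\beta+\Sigma_se)\big)\Big|\le2^{|\mathcal I|}\varepsilon\quad\text{for almost every }e,$$
where $s$ runs over $\{\pm1\}^{\mathcal I}$ and $\Sigma_s=\operatorname{diag}(s)$. Substituting $y=m+H(\Lambda\beta+e)$ turns this into
$$\Big|f(y)+\sum_{s\ne\mathbb 1}f_s(y-E_s\beta)\Big|\le2^{|\mathcal I|}\varepsilon,\tag{14}$$
where $f_s(y)=f(m+H\Sigma_sH^{-1}(y-m))$ and $E_s=H(I-\Sigma_s)\Lambda$.

Let $g=\prod_t(1-\mathsf T_t^{-1})g_0$ with $\|g_0\|_1\le1$, so that $\|g\|_1\le2^\ell$. Integrate (14) against $g$, and average over $\beta\in[-k,k]^\ell$. With $\bar g_{s,k}$ denoting the average of $g(\cdot+E_s\beta)$, we get
$$\Big|\int fg\Big|\le2^{\ell+|\mathcal I|}\varepsilon+\|f\|_\infty\sum_{s\ne\mathbb 1}\|\bar g_{s,k}\|_1.\tag{15}$$
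For any end $t$ we can write $g=g'-g'(\cdot+c\,\mathbf e_t)$, with $g'\in L^1$ and $c\in\mathbb R$ not depending on $\eta$. Averages over large cubes are asymptotically invariant under a fixed shift $\beta_0$. Therefore
$$\limsup_{k\to\infty}\|\bar g_{s,k}\|_1\le\|g'(\cdot+c\,\mathbf e_t)-g'(\cdot+E_s\beta_0)\|_1\quad\text{for every }\beta_0.\tag{16}$$

Fix $s\ne\mathbb 1$. In each chain where $s$ has a negative entry, mark the first such index. Choose a marked index with the largest number $q$ of steps to the end of its chain, and call this end $t$. There are at most $\ell$ marked indices. So some $\beta_1$ has $x_i^\top\beta_1=1/2$ at the chosen index and $x_i^\top\beta_1=0$ at the other marked ones.

The vector $(I-\Sigma_s)\Lambda\beta_1$ then equals one at the chosen index. Its other nonzero entries lie fewer than $q$ steps from the ends of their chains. By the degrees of the $h_k$, it follows that $\eta^{-q}E_s\beta_1\to\mathbf e_t$ as $\eta\to\infty$.

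With $\beta_0=c\eta^{-q}\beta_1$, the right-hand side of (16) tends to zero, since translations are continuous in $L^1$. Letting $k\to\infty$ and then $\eta\to\infty$ in (15) proves (13), by duality.

*Step 2: removing the ends.* Fix a free ultrafilter on the positive integers. For an end $t$, let $\mathsf A_tf$ be the weak-\* limit along it of $\frac1{2k}\int_{-k}^kf(\cdot+x\mathbf e_t)\,dx$. The operator $\mathsf A_t$ is linear and commutes with translations, and $\mathsf A_tf$ does not depend on coordinate $t$.

Adding an independent symmetric uniform variable to $N_t$ preserves the noise class and shifts only coordinate $t$ of $Y_{\mathcal I}$. As $\mathcal N_{\mathcal I}$ is weak-\* closed, $\mathsf A_t$ maps it into itself. A product of these operators over a set $\mathcal J$ of ends thus maps $\mathcal N_{\mathcal I}$ into $\mathcal N_{\mathcal I\setminus\mathcal J}$.

For every bounded $f'$, we have $\|(1-\mathsf A_t)f'\|_\infty\le\sup_{\mathsf T_t}\|(1-\mathsf T_t)f'\|_\infty$. Applying this to one factor at a time shows that (13) also holds with $\mathsf A_t$ in place of $\mathsf T_t$.

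We now prove (12) by induction on $i=|\mathcal I|$, the case $i=0$ being immediate. Expand $\prod_t(1-\mathsf A_t)f$, and apply the induction hypothesis to every term other than $f$:
$$\|f\|_\infty\le2^{\ell+i}\varepsilon+3\cdot2^\ell(2\ell)^i\varepsilon\Big[\Big(1+\frac1{2\ell}\Big)^\ell-1\Big].$$
The bracket is less than $\exp(1/2)-1<2/3$, so the right-hand side is at most $3\cdot2^\ell(2\ell)^i\varepsilon$. □
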